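# SHORTEST FORMULAS RECOVER A LEARNED OPERATOR AGAINST ALL SMOOTH RIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symbolic regression with a shared learnable operator returns a new function along with its formulas. Anonymous (2026) showed that the shortest exact description generically uses the true operator, assuming a finite-dimensional operator family and a tangent condition at every rival description. For unary operators we replace that assumption by a count made on the true formulas alone. If the true operator satisfies no algebraic differential equation up to an explicit order, every competing formula must contain a copy of the true formula's skeleton. This gives a size bound $L$, and every description with a wrong operator needs $L+\kappa$ nodes, where $\kappa$ counts simple subformulas such as $\varphi(x)+y$. The bound is attained. It holds for all rival trees and all smooth rival operators, with no null set of constants discarded. For arithmetic laws without nested calls or repeated variables, it holds for every non-elementary analytic operator, including Bessel's $J_0$. In finite-dimensional families we also handle any number of generic constants. When the true formulas meet the size bound, thirteen suitably placed occurrences determine the operator up to fractional linear changes of its input and output.

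## 1 INTRODUCTION

> *"In signs one observes an advantage in discovery which is greatest when they express the exact nature of a thing briefly."* Leibniz, quoted by Cajori (1929)

A symbolic search that fits one of its own functions can write the same laws in many ways. It can move a constant into the function, split the function into two calls, or rebuild the formulas around a different function. The learned function can be read as a discovery only if brevity rules these alternatives out.

Anonymous (2026) introduced such a search and gave a global guarantee for it (their Theorem 2). The operator ranges over a finite-dimensional smooth family. The hypothesis concerns every exact rival that is shorter than the truth, or equally short with an inequivalent operator: no such rival may reproduce all first-order variations of the true laws. The conclusion is that, for almost every truth, the true formulas are shortest and their operator is determined.

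This hypothesis leaves the rivals to be examined, tree by tree and at all matching parameter values. It also fails in ordinary cases. For the laws $a_i\varphi(x)+y$, a family closed under scaling can absorb $a_1$, so the true formulas are not shortest.

We prove recovery theorems that assume nothing about the rival trees. The main step shows that the level sets of the arguments passed to a sufficiently transcendental function can be recovered from the law, at any depth of nesting. A rival has to build all of these arguments, and we count how many nodes it then has left.

## 2 COUNTING WHAT A LAW NEEDS

A *call* is an occurrence of the operator $\varphi$. In each true formula we mark calls whose arguments have different level sets from those of the surrounding calls. The marked calls cut the formula into blocks. The number $L$ counts the marked calls, the variable leaves that each block cannot do without, and the binary nodes needed to join them.

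Two local patterns expose the operator. An *anchor* is a subformula such as $\varphi(x)+y$ or $y-\varphi(x_1x_2)$, whose variables are not reused under the enclosing marked call. A *site* may contain constants and other arithmetic, as in $a\varphi(bx+c)/y$. We write $\kappa$ and $\sigma$ for the numbers of disjoint anchors and sites, and $B$ for the total size of the true formulas. All four numbers come from the true trees and the gradients of their nodes. Appendix A gives the definitions, statements and proofs.

## 3 WHICH RIVALS CAN BE AS SHORT AS THE TRUTH?

**The skeleton is forced (Theorem 1).** Take the usual elementary library, and suppose $\varphi$ satisfies no algebraic differential equation with integer coefficients of order at most $2B^2+5B$. This is true of $\Gamma$, and of almost every polynomial or tanh network of sufficient size. Then every rival of size at most $B$ has a call for each marked true call, with the same level sets and the same nesting.

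**Recovery against all smooth operators (Theorem 2).** A rival of size at most $B$ has at least $L+\kappa$ nodes, unless its operator is $\pm\varphi$ plus a constant on some interval. So $B<L+\kappa$ implies recovery. The identity extends to the whole domain for analytic rivals, and to any interval covered by the anchors for smooth ones. For example, the law
$$\Gamma(\cdots\Gamma(\Gamma(x)+y)+y\cdots)+y\qquad(x,y>2)$$
with $k$ calls has minimum size exactly $3k+1$, and every shortest description recovers $\Gamma$. The theorem also covers the $J_0$ and Dawson experiments of Anonymous (2026).

**Any number of constants (Theorem 3 and Corollary 4).** In a finite-dimensional family, generic constants can be added to the count. When the true formulas meet the resulting bound, a full-rank Jacobian at the truth makes them globally shortest. Without full rank, one site ensures that the operator absorbs at most six constants, which saves twelve nodes. Thirteen sites therefore determine it up to fractional linear maps. For instance, thirteen laws $a_i\varphi(b_ix+c_i)+y$ determine a generic polynomial $\varphi$ of degree at least three, among polynomials of at most that degree, up to affine maps of input and output. These laws cannot determine more.

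## 4 RELATED WORK

**Learned operators.** The problem and the size measure are those of Anonymous (2026). Our count of constants uses the rank comparison in their Appendix F. Loman et al. (2026) identify unknown functions by differential algebra when the surrounding equations are given.

**Identifiability of networks.** Fefferman (1994), Vlačić & Bölcskei (2020) and Kohn et al. (2026) compare networks that use the same activation. Unknown univariate functions are allowed for ridge sums (Buhmann & Pinkus, 1999) and for shallow Kolmogorov-Arnold networks (arXiv:2612.09318 and arXiv:2612.38050, the latter using planar webs). There the rivals have the same shallow form as the truth. Our rivals have arbitrary shape, depth and operator.

**Superpositions and webs.** Counting derivatives to obstruct a superposition goes back to Hilbert and to Ostrowski (1920). Lemma 1 combines this idea with Abel's device of differentiating along level sets, and its decreasing count parallels the rank bound of Bol (1932). Reading tree structure from ratios of partial derivatives, as in Lemmas 2 and 3, is classical and is developed by Farhoodi et al. (2019).

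## 5 CONCLUSION

A count on the true formulas can certify that their operator is the only one a shortest description can use, even when rival operators range over all smooth functions.

Our conditions are sufficient and not necessary. They concern unary operators and exact laws, whereas the conditional theorem of Anonymous (2026) allows any arity, so our results do not contain it. We do not know whether Theorem 1 holds for nested laws built from $J_0$.

## A RECOVERY FROM THE TRUE TREES

### A.1 PROBLEM AND QUANTITIES TO BE COUNTED

**Trees.** The library has $+,-,\times,/$ and finitely many unary *primitives*. Each primitive $\rho$ is analytic on an open interval and satisfies an algebraic differential equation. Fix an integer $\lambda\ge2$ bounding the transcendence degree of each field $\mathbb Q(z,\rho,\rho',\dots)$ over $\mathbb Q$. For the *standard library*, with primitives $\exp,\log,\sin,\cos,\sqrt{\cdot}$, take $\lambda=2$.

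Leaves are variables or real constants, and $q(T)$ is the number of constant leaves of $T$. Unary nodes are primitives or calls. Size is the number of nodes, so
$$\operatorname{size}(T)=2\,\#\text{leaves}-1+\#\text{unary nodes}.\tag{1}$$

The truth consists of an analytic function $\varphi$ on an open interval $U$ and trees $T_1,\dots,T_m$ of total size $B$. They compute laws $f_i$ on connected open sets $\Omega_i$. We assume that no internal node of a true tree has a constant value, since such a subtree can be replaced by a leaf. It follows that the derivative of a true node with respect to any of its operands is not identically zero.

A *description* consists of a $C^\infty$ function $\psi$ on an open subset of $\mathbb R$ and arbitrary trees $S_i$ that, with $\psi$ at their calls, are defined and equal to $f_i$ on $\Omega_i$. Its size is $\sum_i\operatorname{size}(S_i)$.

A *Möbius map* is a nonconstant real map $z\mapsto(az+b)/(cz+d)$. We write

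- $\psi\sim\varphi$ if $\psi=\pm\varphi+\beta$ on some nonempty open interval, for a constant $\beta$;
- $\psi\approx\varphi$ if $\psi=\mu\circ\varphi\circ\nu$ on some nonempty open interval, for Möbius maps $\mu,\nu$.

If $\psi$ is analytic on $U$, the first identity then holds throughout $U$.

**Markings.** Fix a true tree $T$ and place an extra node $o$ above its root. "Below" means strictly below. If $w$ is a call or $o$, let $g_w$ be the function entering $w$, so that $g_o$ is the law. For a set $M$ of *marked* calls and $v\in M$, let $\pi(v)$ be the nearest node of $M\cup\{o\}$ above $v$. We call $v$ a *successor* of $\pi(v)$.

The marking is *admissible* if $dg_v\wedge dg_{\bar v}\not\equiv0$ whenever $v\in M$ and $\bar v\ne v$ is a call, marked or not, at or below $\pi(v)$. The empty marking is always admissible. Fix an admissible marking of each true tree.

For $w\in M\cup\{o\}$, let $\ell_w$ be the least size of a set $J$ of variables such that
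$$dg_w\in\operatorname{span}\bigl(\{dg_v:\pi(v)=w\}\cup\{dx:x\in J\}\bigr)\tag{2}$$
at every point of some nonempty open set. Put
$$L(T)=|M|+2\sum_{w\in M\cup\{o\}}\ell_w-1,\qquad L=\sum_iL(T_i).$$

**Sites and anchors.** Let $v\in M$ and $w=\pi(v)$. Call $v$ *private* if no marked call lies below it and the variables below it occur nowhere else below $w$.

A private call $v$ is a *site* if:

1. some variable $x$ below $v$ occurs once below $w$, and $v$ is the only unary node between $x$ and $w$;
2. either $w=o$, or some variable $y$ occurs once below $w$ with no unary node between $y$ and $w$.

A private call $v$ is an *anchor* if:

1. the subtree below $v$ is a sum, or a product, of one or more distinct variables;
2. $v$ is an operand of a $+$ or $-$ node whose other operand is a variable $y$ occurring once below $w$;
3. the differentials $dg_{\bar v}$ of the successors $\bar v$ of $w$ are linearly independent at some point.

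Sites, or anchors, are *disjoint* if the pairs $\{v,\pi(v)\}$ are pairwise disjoint. Those in different laws are always disjoint. A set of anchors *covers* an open interval $U_0\subseteq U$ if, for each $z\in U_0$ and each $i$, some point of $\Omega_i$ gives all the chosen anchors of $T_i$ the argument $z$.

**The operator.** Call $\varphi$ *$N$-free* if $P(\varphi,\varphi',\dots,\varphi^{(N)})\not\equiv0$ for every nonzero integer polynomial $P$.

Call a true tree *flat* if it has no primitive, no repeated variable and no call below another call. Marking all its calls is admissible and makes each call a site. With $k$ calls and $n$ variables, this marking gives $L(T)=k+2n-1$.

Hypothesis **(H)** is that one of the following holds.

- **(H1)** $\varphi$ is $N$-free for $N=2B^2+(2\lambda+1)B$.
- **(H2)** Every true tree is flat with all calls marked, and $\chi\not\approx\varphi$ whenever $\chi$ is $\exp$, $\log$, a real power $z^a$ or a primitive.

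### A.2 EVERY RIVAL CONTAINS THE TRUE SKELETON

Let $S$, with operator $\psi$, compute the same law as $T$. An *embedding* on a ball is an injection $v\mapsto v'$ from $M$ to the calls of $S$ with two properties:

- $v'$ lies below $w'$ exactly when $v$ lies below $w$;
- the argument $h_v$ of $v'$ and its value $t_v=\psi(h_v)$ have nowhere vanishing differentials parallel to $dg_v$.

Let $o'$ be an extra node above the root of $S$, and put $h_o=g_o$.

Given an embedding, the *block* of $w\in M\cup\{o\}$ consists of the nodes below $w'$ that are not at or below $v'$ for any successor $v$ of $w$. The block computes $h_w$ from its own leaves and the values $t_v$ of those successors. By the chain rule, its variables form a set $J$ satisfying (2). Hence the *slack*
$$s_w=2\,(\#\text{variable leaves in the block}-\ell_w)+\#\text{unary nodes in the block}$$
is nonnegative. The blocks and the nodes $v'$ partition $S$, so (1) gives
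$$\operatorname{size}(S)=L(T)+2q(S)+\sum_ws_w.\tag{3}$$

**Theorem 1** (The skeleton is forced). *Assume (H1). Let $S$ be any tree of size at most $B$ that, with a smooth operator, computes the law of a true tree $T$. Then every nonempty open subset of the domain contains a ball on which there is an embedding. In particular, $\operatorname{size}(S)\ge L(T)+2q(S)$.*

The proof shows that $\varphi(g)$ cannot be obtained cheaply without applying some unrestricted function along the level sets of $g$.

Let $g$ be a smooth germ at $x_0$ with $g(x_0)\in U$ and $dg(x_0)\ne0$. A *program avoiding $g$* is a sequence of smooth germs at $x_0$, each obtained in one of three ways:

- as a constant, a variable, or an arithmetic combination of two earlier terms;
- by a *library step*, which applies a primitive, or a smooth local inverse of one, to an earlier term;
- by a *free step*, which applies any smooth univariate function to an earlier term $h$ with $(dh\wedge dg)(x_0)\ne0$.

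**Lemma 1** (Avoidance forces a differential equation). *If a program avoiding $g$ has length at most $k$ and contains both $g$ and $\varphi(g)$, then $\varphi$ is not $N$-free for $N=\lambda k+k(k+1)/2$.*

*Proof.* Replace germs by their Taylor series and work in the fraction field $\mathbb F$ of $\mathbb R[[x-x_0]]$. Let the free steps be $\chi_1(h_1),\dots,\chi_s(h_s)$, where $s\le k$. Let $K_0$ be generated over $\mathbb Q$ by:

- all terms of the program;
- all $\rho^{(i)}(a)$, $i\ge0$, for each library step relating two terms by $b=\rho(a)$, in either direction;
- the elements $\chi_l'(h_l)$.

Each step adds at most $\lambda$ to the transcendence degree, so $\operatorname{trdeg}_{\mathbb Q}K_0\le\lambda k$. By induction along the program, $K_0$ contains the first partial derivatives of every term.

Define
$$K_j=K_0\bigl(\chi_l^{(i)}(h_l):l\le s,\ i\le j+1\bigr),$$
and let $\bar K_j$ be its algebraic closure in $\mathbb F$. Partial derivatives map $K_j$ into $K_{j+1}$. Differentiating minimal polynomials shows that they map $\bar K_j$ into $\bar K_{j+1}$. For $j\ge1$ put $d_j=\operatorname{trdeg}(\bar K_j/\bar K_{j-1})$, so that $d_1\le s$.

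Consider the derivations
$$X=\sum_{a<b}m_{ab}\bigl((\partial_bg)\,\partial_a-(\partial_ag)\,\partial_b\bigr),\qquad Y=(\partial_cg)^{-1}\partial_c,$$
where $\partial_cg(x_0)\neq0$. Each $(Xh_l)(x_0)$ is a nonzero linear form in the $m_{ab}$. Choose integers $m_{ab}$ for which all these forms are nonzero. Then $Xg=0$, $Yg=1$, and both derivations have coefficients in $K_0$.

We claim that, for $j\ge1$,
$$\text{if some }y\in\bar K_j\setminus\bar K_{j-1}\text{ has }Xy=0,\text{ then }d_{j+1}\le d_j-1.\tag{4}$$
Extend $y$ to a transcendence basis $y,b_2,\dots,b_{d_j}$ of $\bar K_j$ over $\bar K_{j-1}$, and put $E=\bar K_j(Xb_2,\dots,Xb_{d_j})$. The derivation $X$ maps $\bar K_{j-1}(y,b_2,\dots,b_{d_j})$ into $E$. It therefore maps the algebraic extension $\bar K_j$ into $E$. In particular,
$$\chi_l^{(j+2)}(h_l)=X\bigl(\chi_l^{(j+1)}(h_l)\bigr)/Xh_l\in E.$$
Thus $K_{j+1}\subseteq E$, which proves (4).

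Now let $y_i=\varphi^{(i)}(g)$. We have $y_0\in K_0$, $y_{i+1}=Yy_i$ and $Xy_i=0$. Define the level of $y_i$ as the least $j$ with $y_i\in\bar K_j$. The levels start at zero and rise by at most one at each step. So if level $j\ge1$ occurs, then levels $1,\dots,j$ all occur, and (4) gives $1\le d_j\le s+1-j$.

There is consequently a highest level $\tau\le s$, and
$$\operatorname{trdeg}_{\mathbb Q}\bar K_\tau\le\lambda k+s(s+1)/2\le N.$$
Hence $P(y_0,\dots,y_N)=0$ for a nonzero integer polynomial $P$. Since $dg(x_0)\ne0$, the analytic function $P(\varphi,\dots,\varphi^{(N)})$ has zero Taylor series at $g(x_0)$. It vanishes on $U$. □

*Proof of Theorem 1.* A continuous map on a ball either vanishes identically or vanishes nowhere on some smaller ball. Apply this successively to the node values of both trees, their differentials, and the wedge products of pairs of these differentials. On the resulting ball, each vanishes identically or nowhere. Those that come from $T$ alone are analytic, so they vanish on the ball only if they vanish on the whole domain. Fix a point $x_0$ of the ball.

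We construct the embedding from the top. Suppose $w'$ has been chosen, and let $v_1,\dots,v_n$ be the successors of $w$. Walk down every branch of $S$ from $w'$. Stop at a leaf, at a node with constant value, or at a call whose value has nonzero differential parallel to some $dg_{v_i}$. In the last case say that the call has *type $i$*. By admissibility it has only one type.

No stopping node lies below another. It therefore suffices to show that every type occurs, for we can then take $v_i'$ to be a stopping node of type $i$.

Suppose type 1 is missing, and put $g=g_{v_1}$. We build a program avoiding $g$ in four stages.

1. Evaluate, from the bottom, all nodes of $T$ below $w$ other than $v_1$ and its ancestors. Their calls are free steps by admissibility. This produces every $g_{v_i}$, including $g$.

2. Evaluate, from the bottom, the nodes of $S$ visited by the walk. Near $x_0$, a stopping call of type $i\ne1$ is a smooth function of $g_{v_i}$, so it takes one free step. The other stopping nodes are variables or constants. At a call where the walk did not stop, the value has nonzero differential not parallel to $dg$. The same then holds for its argument, so this call is a free step. This stage produces $h_w$.

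3. Obtain $g_w$. If $w=o$, it equals $h_w$. Otherwise it is a smooth function of $h_w$ near $x_0$. This is a free step, because $dh_w$ is parallel to $dg_w$ and $dg_w\wedge dg\ne0$.

4. Descend in $T$ from $g_w$ to the value of $v_1$, undoing each node on the path. At a binary node, the other operand is known from stage 1, and one arithmetic step suffices because the node's value is nonzero. At a unary node, the value has nonzero differential, so the function has a smooth local inverse. Undoing a primitive is a library step. Undoing a call $\bar v$ is a free step, because its value has differential parallel to $dg_{\bar v}$ and $dg_{\bar v}\wedge dg\ne0$.

The program contains $g$ and $\varphi(g)$. It has at most one step for each node of $T$ and of $S$, so its length is at most $2B$. Lemma 1 with $k=2B$ contradicts (H1). □

The proof never uses that the calls of $S$ apply the same function. The size bound therefore also holds against any number of learned operators.

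### A.3 OPERATORS THAT SATISFY A DIFFERENTIAL EQUATION

Functions such as $J_0$ fail (H1). For flat trees the next lemma takes the place of Theorem 1.

**Lemma 2** (Flat laws). *Assume (H2), and let $S$, with a smooth operator, compute the law $f$ of a true tree $T$. Then $\operatorname{size}(S)\ge L(T)+2q(S)$. If equality holds, every nonempty open subset of the domain contains a ball with an embedding.*

*Proof.* Let $T$ have $k$ calls and $n$ variables. Work on a ball where the $n$ corresponding partial derivatives of $f$ vanish nowhere. Call a variable of $S$ *extra* if it is repeated in $S$ or absent from $T$. If there are $e$ extra variables, then $S$ has at least $n+e$ variable leaves, and at least $k-e$ calls of $T$ contain no extra variable.

Let $x$ be a variable of such a call $v$. As a function of $x$ alone, $f$ is $\varphi$ composed on both sides with Möbius maps, and by (H2) this is not Möbius. So $S$ has a unary node above $x$. Let $t(x)$ be the lowest one.

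We claim that every non-extra variable $y$ below $t(x)$ is a variable of $v$. Suppose not, and freeze all variables except $x$ and $y$. In either tree, their paths meet at a binary node with operands $a(x)$ and $b(y)$, and
$$\frac{\partial_xf}{\partial_yf}=\pm\frac{(\Lambda\circ a)'(x)}{(\Lambda\circ b)'(y)}.$$
Here $\Lambda$ is the identity for $+,-$ and is $\log|\cdot|$ for $\times,/$. In $T$ we have $a=\mu\circ\varphi\circ\nu$ with $\mu,\nu$ Möbius. In $S$ the paths meet below $t(x)$, so the corresponding operand $\tilde a$ is Möbius. Comparing the two formulas at fixed $y$ and integrating gives
$$\Lambda\circ\mu\circ\varphi\circ\nu=c\,\tilde\Lambda\circ\tilde a+c',\qquad c\ne0.$$
In the four cases for $(\Lambda,\tilde\Lambda)$, this gives $\chi\approx\varphi$ with $\chi$ the identity, $\log$, $\exp$ or a power. Each is excluded by (H2), which proves the claim.

Different calls without extra variables thus give different nodes $t(x)$. By (1),
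$$\operatorname{size}(S)\ge2(n+e+q(S))-1+(k-e)=L(T)+2q(S)+e.$$

If the size equals $L(T)+2q(S)$, then $e=0$ and $S$ has exactly $k$ unary nodes. So $t(x)$ is one node $v'$ for all variables $x$ of $v$, and the variables below $v'$ are exactly those of $v$. In particular, the nodes $v'$ are not nested. The gradient of $f$ in the variables of $v$ is nonzero, and it is a multiple of each of $dg_v$, $dh_v$ and $dt_v$. Finally, $v'$ is the only unary node above $x$, so its function $\chi$ satisfies $\chi\approx\varphi$. By (H2), $v'$ is a call. □

### A.4 EXCLUDING EVERY SMOOTH RIVAL

**Theorem 2** (Global recovery from the true trees). *Assume (H), and fix $\kappa$ disjoint anchors. Every description of size at most $B$ has size at least $L$, and*
$$\boxed{\ \psi\not\sim\varphi\quad\Longrightarrow\quad\operatorname{size}\ge L+\kappa.\ }$$
*If the anchors cover $U_0$ and $\psi$ is defined on $U_0$, the same bound holds unless $\psi=\pm\varphi+\beta$ on all of $U_0$.*

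*Consequently, if $B<L+\kappa$, then in any class of smooth operators containing $\varphi$, every shortest description has $\psi\sim\varphi$. If $B=L$, the true trees are shortest and one anchor suffices.*

We first show that a block with no spare nodes is rigid. Call the nodes $+,-$ *additive* and the nodes $\times,/$ *multiplicative*.

**Lemma 3** (Ratios of derivatives). *Let $R$ be an arithmetic formula without constants that uses each of its independent inputs once. Let $a,b$ be distinct inputs, and suppose the ratio of partial derivatives $R_a/R_b$ depends on no other input. Then either all nodes on the path from $a$ to $b$ are additive and $R_a/R_b=\pm1$, or all are multiplicative and $R_a/R_b=\pm b/a$.*

*Proof.* Every subformula depends on each of its inputs. At the node where the paths meet, let $A$ and $C$ be the operands containing $a$ and $b$. They have disjoint inputs.

If that node is additive, then $R_a/R_b=\pm A_a/C_b$, so $A_a$ depends only on $a$. If $A\ne a$, its top node combines a subformula $A'$ containing $a$ with another subformula $E$. A multiplicative node would make $A_a$ equal to $E^{\pm1}$ times a nonzero function of the inputs of $A'$, which is impossible. So the node is additive and $A_a=\pm A'_a$. By induction the path to $a$ is additive and $A_a=\pm1$.

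If the meeting node is multiplicative, then $R_a/R_b=\pm(A_a/A)/(C_b/C)$, so $A_a/A$ depends only on $a$. An additive top node would give $A_a/A=\pm A'_a/(A'\pm E)$, which depends on the inputs of $E$. So the node is multiplicative and $A_a/A=\pm A'_a/A'$. Induction gives $A_a/A=\pm1/a$.

In both cases the same argument applies to $C$. □

**Lemma 4** (The cost of a wrong operator). *Assume (H). Let $S$ have size at most $B$ and, with a smooth operator $\psi$, compute the law of a true tree $T$.*

*(a) We have $\operatorname{size}(S)\ge L(T)+2q(S)$.*

*(b) If $T$ has $\sigma$ disjoint sites and $\psi\not\approx\varphi$, then $\operatorname{size}(S)\ge L(T)+2q(S)+\sigma$.*

*(c) Let $O$ be a nonempty open subset of the domain. Suppose $T$ has $\kappa$ disjoint anchors $v$ such that $\psi'=\pm\varphi'$ on no open subinterval of $g_v(O)$. Then $\operatorname{size}(S)\ge L(T)+\kappa$.*

*Proof.* Part (a) is contained in Theorem 1 and Lemma 2. Under (H2), every call has $\pi(v)=o$, so $\sigma,\kappa\le1$, and strict inequality in (a) gives (b) and (c). In all remaining cases there is an embedding on a ball, which for (c) we take inside $O$. Shrink the ball so that each first partial derivative of a true node value vanishes identically or nowhere.

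By (3) and disjointness, it suffices to prove two statements, where $w=\pi(v)$:

- if $v$ is a site and $s_v=s_w=0$, then $\psi\approx\varphi$;
- if $v$ is an anchor, $s_v=s_w=0$, and neither block has a constant leaf, then $\psi'=\pm\varphi'$ on an open subinterval of $g_v(O)$.

A block with zero slack is an arithmetic formula in constants, the successor values, and a minimum set $J$ of variables satisfying (2). It uses each successor value and each variable once.

For private $v$, the set $J$ of the block of $w$ contains no variable of $v$. Indeed, the component of $dg_w$ in those variables is a multiple of $dg_v$. The form $dg_v$ has no other component, and the other successors do not involve those variables. Deleting them from $J$ therefore preserves (2). It follows that a variable of $v$ enters the block of $w$ only through $t_v$.

*Sites.* Vary the variable $x$ of the site, and freeze the others at a point of the ball. An arithmetic formula is Möbius or constant in an input that it uses once. The derivatives $\partial_xg_v$ and $\partial_xg_w$ are nonzero, and hence so are $\partial_xh_v$ and $\partial_xh_w$. Therefore
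$$g_w=\mu\circ\varphi\circ\nu(x),\qquad h_w=\tilde\mu\circ\psi\circ\tilde\nu(x)$$
with four Möbius maps. Near the point we also have $h_w=\gamma(g_w)$ for a local diffeomorphism $\gamma$.

If $w=o$, then $\gamma$ is the identity. Otherwise vary only the variable $y$ of the site. No successor value depends on $y$, so both $g_w$ and $h_w$ are Möbius in $y$, and $\gamma$ is Möbius. In either case $\tilde\mu\circ\psi\circ\tilde\nu=\gamma\circ\mu\circ\varphi\circ\nu$ gives $\psi\approx\varphi$.

*Anchors.* We first show that $h_v=g_v$. The formula $h_v$ uses each variable of $g_v$ once and has no other leaves. Its partial derivatives have the same ratios as those of $g_v$. If $g_v$ is a sum, Lemma 3 makes every node of $h_v$ additive, with all variables carrying the same sign. The leftmost leaf has sign $+$, so $h_v=g_v$. If $g_v$ is a product, every node is multiplicative and all exponents agree. The leftmost exponent is $+1$, so again $h_v=g_v$.

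Let $R$ be the formula of the block of $w$. By analyticity, the differentials of the successor values are independent on a smaller ball. By minimality of $J$, they remain independent after adding the $dx$ with $x\in J$, on a still smaller ball. The inputs of $R$ thus range over an open set.

The variable $y$ of the anchor lies in $J$, since $g_w$ depends on it and no successor does. For a variable $x$ of $g_v$,
$$\frac{R_{t_v}}{R_y}\,\psi'(g_v)\,\partial_xg_v=\frac{\partial_xh_w}{\partial_yh_w}=\frac{\partial_xg_w}{\partial_yg_w}=\pm\varphi'(g_v)\,\partial_xg_v.$$
Locally $g_v$ is a function of $t_v$, so the rational function $R_{t_v}/R_y$ depends on $t_v$ alone. By Lemma 3 it equals $\pm1$. Hence $\psi'=\pm\varphi'$ on the image of a ball under $g_v$. □

*Proof of Theorem 2.* Summing Lemma 4(a) over the laws gives the bound $L$. If $\psi\not\sim\varphi$, Lemma 4(c) applies to each law with $O=\Omega_i$, and summing gives $L+\kappa$.

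Now suppose the anchors cover $U_0$ and the size is less than $L+\kappa$. If $\psi'^2\ne\varphi'^2$ at a point of $U_0$, the same is true on an open interval $Z$ around it. For each law, let $O$ be the set where all its chosen anchors have arguments in $Z$. This set is open and nonempty, so Lemma 4(c) again gives size at least $L+\kappa$, a contradiction.

Thus $\psi'^2=\varphi'^2$ on $U_0$. The zeros of $\varphi'$ are isolated, and $\psi'=\pm\varphi'$ with a fixed sign between them. At each zero, comparing the first nonzero Taylor coefficient of $\varphi'$ with that of $\psi'$ shows that the signs on the two sides agree. So $\psi=\pm\varphi+\beta$ on $U_0$.

The last assertions hold because the truth is a description of size $B$. □

### A.5 ANY NUMBER OF GENERIC CONSTANTS

In Theorem 2, each true constant adds two to the gap $B-L$. In a finite-dimensional family, most of this cost can be charged to the rival as well.

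Let $\varphi_\theta(z)$ be analytic on $\Theta\times U$, with $\Theta\subseteq\mathbb R^p$ open. Fix true tree shapes and markings, with $q$ constant leaves in total. Let $u=(\theta,c)$ range over a connected open set $W\subseteq\mathbb R^{p+q}$ on which the laws are defined. Assume that the conventions of Section A.1 and hypothesis (H) hold for almost every $u$.

For a set $I$ of laws, let $r_I$ be the dimension of the span of the partial derivatives of $(f_i)_{i\in I}$ with respect to $u$. Write $r$ when $I$ contains all laws. All quantities are evaluated at $u$.

**Theorem 3** (Generic recovery with constants). *For almost every $u\in W$, every description of size at most $B$ whose operator $\psi$ lies in the family satisfies*
$$\operatorname{size}\ \ge\ \begin{cases}L+2(r-p)&\text{always},\\ L+2(r-p)+\sigma&\text{if }\psi\not\approx\varphi_\theta,\\ L+2(r_I-p)+\kappa&\text{if }\psi\not\sim\varphi_\theta.\end{cases}$$
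*Here $\sigma$ counts disjoint sites, $I$ is any set of laws, and $\kappa$ counts disjoint anchors in the laws outside $I$.*

*Proof.* We show that, outside a null set, every description with operator in the family has $\sum_{i\in I}q(S_i)\ge r_I-p$.

Let $F:W\to\mathbb R^n$ list $n$ evaluations of laws in $I$ at rational points, and let $W_F$ be the open set where $DF$ has rank $n$. Rational evaluations separate continuous functions. Hence every $u$ lies in some $W_F$ with $n=r_I(u)$.

Fix rival tree shapes for the laws in $I$, with $q'$ constants and $p+q'<n$. Their $n$ evaluations form a smooth map on an open subset of $\mathbb R^{p+q'}$, whose image in $\mathbb R^n$ is null. The preimage of this image under the submersion $F|_{W_F}$ is null. There are countably many choices of $I$, $F$ and shapes, which proves the claim.

The first two bounds now follow by summing Lemma 4(a) and 4(b), respectively. For the third, use 4(a) for laws in $I$ and 4(c) for the others. □

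**Corollary 4** (Thirteen occurrences suffice). *Suppose also that the $p$ functions $\partial\varphi_\theta/\partial\theta_j$ are linearly independent for every $\theta$. Suppose that, for almost every $u$, we have $B=L+2q$ and the derivatives of the law tuple with respect to its $q$ constants are linearly independent. Then, for almost every $u$, shortest descriptions within the family satisfy the following.*

*(i) If $r=p+q$, their size is $B$, and one site forces $\psi\approx\varphi_\theta$.*

*(ii) For any value of $r$, thirteen disjoint sites force $\psi\approx\varphi_\theta$.*

*(iii) One site among the laws with constants, together with thirteen disjoint anchors among the laws without constants, forces $\psi=\pm\varphi_\theta+\beta$ on $U$.*

*Proof.* Part (i) follows directly from Theorem 3.

Let $I$ contain all laws with constants and some law with a site. We prove that $r_I\ge p+q-6$ almost everywhere. In (ii) and (iii), Theorem 3 then shows that a wrong operator needs at least $L+2(q-6)+13=B+1$ nodes.

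The minors of the evaluation Jacobians are analytic on $W$. So $r_I$ takes its maximum on an open set of full measure. Take $u$ in this set at which the hypotheses hold, and choose $r_I$ evaluations with independent differentials. Near $u$, their level set is a connected manifold $Z$ of dimension $e=p+q-r_I$. The differential of every other evaluation is a combination of theirs, so the laws in $I$ are constant on $Z$.

Since the derivatives with respect to the constants are independent, no nonzero tangent vector of $Z$ at $u$ has zero $\theta$-component. After shrinking, $Z$ projects onto an $e$-dimensional submanifold $A\subseteq\Theta$.

By Lemma 4(a) and $B=L+2q$, each true tree has size $L(T)+2q(T)$. Every point of $Z$ describes the law with a site using its true tree shape. Lemma 4(b) therefore gives $\varphi_\eta\approx\varphi_\theta$ for all $\eta\in A$. So $A$ is the union, over rational $z\in U$, of the sets
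$$A_z=\{\eta\in A:\varphi_\eta=\mu\circ\varphi_\theta\circ\nu\text{ near }z\text{ for some Möbius }\mu,\nu\}.$$

For each $k$, the $k$-jets at $z$ of the functions $\mu\circ\varphi_\theta\circ\nu$ form a smooth image of a six-dimensional manifold. Linearly independent analytic functions have independent jets of sufficiently high order. Hence, near any point of $\Theta$, the map sending $\eta$ to the $k$-jet of $\varphi_\eta$ at $z$ is a smooth embedding for some $k$. Each $A_z$ thus has Hausdorff dimension at most six, and $e\le6$. □

### A.6 CHECKING THE HYPOTHESES

**Free operators.** The function $\Gamma$ satisfies no algebraic differential equation (Hölder, 1887), so it is $N$-free for all $N$.

For a family with $\Theta$ connected, suppose the map sending $\theta$ to the $N$-jet of $\varphi_\theta$ at one fixed point has rank $N+1$ somewhere. Each nonzero integer polynomial in this jet is then a nonzero analytic function of $\theta$. So almost every $\varphi_\theta$ is $N$-free. This applies to polynomials of degree at least $N$. It also applies to networks $\sum_ja_j\tanh(b_jz+c_j)$ with at least $N+1$ units. To see this, take distinct $b_j$ and a common $c_j$ at which no derivative of $\tanh$ of order $0,\dots,N$ vanishes. The jet at $0$ depends on the $a_j$ through a Vandermonde matrix with rescaled rows.

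**Classical operators.** In the standard library, every non-elementary analytic function meets the condition on $\varphi$ in (H2). The laws $\varphi(x_1)+x_2$, $\varphi(x_1+x_2)$ and $x_1\varphi(x_2)$ have $B=L=12$ and one anchor. Theorem 2 thus applies to them for $J_0$ and for Dawson's integral.

A generic polynomial of degree $d\ge3$ also meets that condition. It is rational and has $d$ distinct critical points on the Riemann sphere, whereas a power that is a rational function has at most two. Its only point of multiplicity $d$ is $\infty$. So if $\psi=\mu\circ\varphi\circ\nu$ is also a polynomial, then $\mu$ and $\nu$ are affine.

**Trees that meet the bound.** Admissibility can be certified by evaluating gradients at one point. Suppose a tree has no primitives or repeated variables, and no two calls have the same variables below them. The gradients of different arguments have different supports, so all calls can be marked. Then $\ell_w$ counts the variables below $w$ and below none of its successors. By (1), $\operatorname{size}(T)=L(T)+2q(T)$, at any depth of nesting.

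Variables may also repeat. Let $\varphi'>0$, $g_0=x$ and $g_{j+1}=\varphi(g_j)+y$. The slopes $m_j=\partial_yg_j/\partial_xg_j$ satisfy
$$m_{j+1}=m_j+1/\partial_xg_{j+1}>m_j.$$
So all $k$ calls of the law $g_k$ can be marked, every $\ell_w$ equals one, and $B=L=3k+1$. The innermost call is an anchor. Taking $\varphi=\Gamma$ on $(2,\infty)$ gives the example of Section 3, and its anchor covers that interval.

### A.7 SHARPNESS AND SCOPE

**The bound $L+\kappa$ is attained.** Take $k$ copies each of $\varphi(x)+y$ and $\exp(\varphi(x))+y$, with $\varphi$ satisfying (H1). Here $B=9k$, $L=8k$ and $\kappa=k$. The inequivalent operator $\psi=e^\varphi$ describes these laws as $\log\psi(x)+y$ and $\psi(x)+y$, using exactly $L+\kappa$ nodes.

**The order $N$ must grow with $B$.** The law $\sum_{j=1}^k\varphi(x+jy)$ has size $O(k)$ and $L=5k-1$. A polynomial $\varphi$ of degree $d$ with algebraically independent coefficients is $d$-free. It makes this law a polynomial with a formula of size $O(d^2)$. So Theorem 1 requires $N$ at least of order $\sqrt B$. We do not claim that our value of $N$, or the number thirteen, is optimal.

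**Continuity of the rival is not enough.** By Kolmogorov (1957), every continuous function on a closed square is a sum of five terms $\Phi_i(a_i(x)+b_i(y))$ with continuous univariate functions. Translates of these fifteen functions can be placed on disjoint intervals of a single continuous $\psi$. The preceding law then has a description whose size does not depend on $k$, so Theorem 1 fails for continuous rival operators.

All the results concern exact laws and minimum size. They give no guarantee for noisy samples or for the time a search needs to reach the minimum.
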